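# Long Steps over Diagonal Linear Networks: Implicit Regularisation beyond the ℓ₁ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) over diagonal linear networks favours interpolators of small $\ell_1$-norm at small initialisation, and large stepsizes are usually seen as harmful to this bias. We show that stepsizes alone can take GD beyond $\ell_1$. We study full-batch GD with a cyclic schedule that reads only the loss and the gradient norm, and takes long steps when the loss is flat. As the initialisation vanishes, its output solves a weighted $\ell_1$ problem whose weights are explicit functions of the data. For Gaussian features and an $s$-sparse Gaussian signal with at most $s_0$ entries per dyadic scale, we prove that it recovers the signal from $s+O(s_0\ln^5 d)$ samples. For signals spread over many scales this is $(1+o(1))s$, the information-theoretic limit, whereas every symmetric convex regulariser needs $\Omega(s\ln d)$ samples when $s\le\sqrt d$.

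## 1 Introduction

An overparametrised model can fit its training set in many ways, and the optimiser decides which fit is returned. Over diagonal linear networks this choice can be computed. Gradient flow minimises a convex potential that tends to the $\ell_1$-norm as the initialisation vanishes [22]. Minimum $\ell_1$-norm interpolation, or *basis pursuit*, recovers an $s$-sparse vector of $\mathbb R^d$ from about $2s\ln(d/s)$ Gaussian samples, and fails with fewer [2, 9]. It has become the benchmark: a training ingredient is called helpful when it brings the solution closer to basis pursuit.

Even, Pesme, Gunasekar and Flammarion [10] showed how stepsizes enter this picture. Discrete steps rescale each coordinate of the initialisation by a trajectory-dependent amount, measured by the *gain*, and so turn the $\ell_1$-norm into a weighted one. They argued that the gain of SGD is uniform, which restores $\ell_1$, while the gain of GD concentrates on the support of the signal, which hinders recovery.

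Their characterisation leaves a third possibility. A gain concentrated *off* the support would do better than basis pursuit. Can an optimiser find such weights by itself, when all it controls is a scalar stepsize?

We prove that plain GD can. On a plateau of the loss, the gradient vanishes on the coordinates already learnt, so a very long step leaves them unchanged. It multiplies each other weight by a factor whose logarithm has negative mean. Long steps therefore penalise only what has not been learnt yet.

### 1.1 Main results and paper organisation

Section 2 introduces the setting and the schedule. Section 3 states three results.

- **Proposition 1.** For $s\le\sqrt d$, no convex regulariser invariant under signed permutations identifies the support from $\frac1{20}s\ln d$ samples. This covers gradient flow at every depth and every scale of uniform initialisation.
- **Theorem 1.** GD with long steps has an explicit implicit bias, computed from the data by a finite procedure.
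- **Theorem 2.** This bias recovers the signal from $s+O(s_0\ln^5d)$ samples.

Together they show that **stepsizes can remove the factor $\ln d$ from the sample complexity, which neither depth nor initialisation scale can do for gradient flow**. Section 4 interprets the results through the gain. The proofs are in the Appendix.

### 1.2 Related works

**Implicit bias.** Sparse recovery at small initialisation is studied in [21, 22]. Gradient flow then jumps between saddles [4, 18], following the inverse scale space method [5]. Our limiting path is a nonlinear deformation of the algorithm of Pesme and Flammarion [18]. In matrix factorisation, small initialisation is known to produce a greedy bias that differs from the nuclear norm [15].

**The effect of stepsizes and noise.** Stochasticity, label noise and large stepsizes can move the solution towards a small, possibly weighted, $\ell_1$-norm [3, 16, 17, 19]. Sanyal, Jacobs and Burkholz [20] recently showed that a second discretisation term can offset the harmful gain of GD. They also rebalance the gain by modifying the update coordinate by coordinate. We keep the GD update unchanged. To our knowledge, no choice of stepsizes was known to improve on the sample complexity of basis pursuit. Long and random steps have been used to accelerate convex optimisation [1, 12], whereas here they change the solution.

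**Beyond basis pursuit.** Explicit reweighting can outperform $\ell_1$ minimisation [6, 14], and greedy methods benefit from decaying coefficients [7, 13]. The possibility of exploiting decay is thus not new. Our contribution is to show that GD does so implicitly.

## 2 Setup and preliminaries

**Overparametrised regression.** Let $X\in\mathbb R^{n\times d}$ have columns $X_1,\dots,X_d$, with $n\le d$, and let $y\ne0$ belong to its range. An *interpolator* is a vector $\beta$ with $X\beta=y$.

**2-layer diagonal linear network.** We write $\beta=u\odot v$ and run GD with stepsizes $\gamma_k$ on
$$F(u,v)=\frac1{2n}\|X(u\odot v)-y\|^2,\qquad u_0=\sqrt2\,\alpha\mathbf 1,\quad v_0=\mathbf 0 .$$

**The schedule.** Let $L=\ln(1/\alpha)$ and $K=\lceil L\rceil$. The stepsizes are
$$\gamma_k=\eta_k\sqrt{\frac{n}{2F(u_k,v_k)}},$$
and training repeats the following cycle.

1. Take $K$ *short steps* with $\eta_k=1/K$.
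2. If $\|\nabla F\|^2\le F/K$, take one *long step* with $\eta_k$ drawn uniformly from $[0,1]$.

Training stops as soon as $F\le1/K$, and we denote its output by $\widehat\beta_\alpha$. The schedule uses no information about the signal, not even its sparsity.

**Notations.** We use signed indices $a\in\{\pm1,\dots,\pm d\}$, with $X_{-j}=-X_j$. Set $w_{\pm j}=(u_j\pm v_j)/\sqrt2$ and $p_a=w_a^2/2$, so that $X\beta=\sum_ap_aX_a$. With $r=y-X\beta$, a step of GD reads
$$w_a\leftarrow w_a(1+\eta z_a),\qquad z_a=\frac{\langle X_a,r\rangle}{\|r\|},\tag{1}$$
starting from $w_a=\alpha$. The *depth* of coordinate $a$ is $D^\alpha_a=-\ln|w_a|/L$. We rescale time so that a short step lasts $1/(KL)$ and a long step is instantaneous. Finally,
$$f(z)=\int_0^1\ln|1+\eta z|\,d\eta,\qquad h(z)=z+f(z).$$
The number $h(z)$ has the sign of $z$ (Lemma 1).

## 3 Implicit bias of GD with long steps

### 3.1 Warmup: gradient flow and the convex barrier

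Call $\Psi:\mathbb R^d\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. When gradient flow from a uniform initialisation interpolates, its limit minimises a symmetric strictly convex function, whatever the depth of the network [22]. All such functions face the same obstruction.

**Proposition 1 (Convex barrier).** *Let $X$ have independent $\mathcal N(0,1)$ entries and let $y=X\beta^\star$, where $\beta^\star$ is independent of $X$ and has a fixed support $S$ of size $s\le\sqrt d$. Assume $n\le\frac1{20}s\ln d$. With probability tending to $1$ as $d\to\infty$, the following holds for all symmetric convex $\Psi$ simultaneously. If $\Psi$ has a unique minimiser $\beta$ among the interpolators, then*
$$\min_{j\in S}|\beta_j|\le\max_{j\notin S}|\beta_j|,\qquad\text{and hence}\qquad\|\beta-\beta^\star\|_\infty\ge\tfrac12\min_{j\in S}|\beta^\star_j| .$$

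### 3.2 Implicit bias of long steps

We define a piecewise linear *path* $D(t)\in\mathbb R_+^{2d}$. Start from $t_0=0$ and $D(0)=\mathbf 1$, and repeat the following for $i=0,1,\dots$

1. Let $I_i=\{a:D_a(t_i)=0\}$. Let $p^i$ minimise $\|y-\sum_ap_aX_a\|$ over vectors $p\ge0$ supported on $I_i$, and let $r^i$ be the residual.
2. If $r^i=0$, stop. Set $T=t_i$ and $\beta^\infty_j=p^i_j-p^i_{-j}$.
3. Otherwise let $z^i_a=\langle X_a,r^i\rangle/\|r^i\|$ and
$$D_a(t)=D_a(t_i)-(t-t_i)\,h(z^i_a),$$
until the first time $t_{i+1}$ at which a coordinate with $z_a^i>0$ reaches zero.

The procedure terminates (Appendix A). We write $p(t),r(t),z(t)$ for $p^i,r^i,z^i$ on $[t_i,t_{i+1})$. Replacing $h(z)$ by $z$ gives the path of gradient flow [18], up to a change of time.

The path is *regular* if, at every time $t\le T$, the vectors $\{X_a:D_a(t)=0\}$ are linearly independent. The data are *generic* if, for every $J\subset[d]$, the least-squares residual of $y$ on $(X_j)_{j\in J}$ is either zero or orthogonal to no column outside $J$.

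**Theorem 1 (Implicit bias).** *Assume that the data are generic and the path is regular. As $\alpha\to0$, in probability over the long steps, training stops after $(T+o(1))L$ cycles and the depths converge uniformly to $D$. The loss never rises by more than $o(1)$ above an earlier value, and $\widehat\beta_\alpha\to\beta^\infty$. Moreover,*
$$\beta^\infty=\operatorname*{argmin}_{X\beta=y}\ \sum_{j=1}^d\big(\omega_j\beta_j^++\omega_{-j}\beta_j^-\big),\qquad\omega_a=1-\int_0^Tf(z_a(t))\,dt,\tag{2}$$
*where $\beta_j^\pm=\max(\pm\beta_j,0)$.*

The weights in (2) depend only on $(X,y)$, and are obtained without running GD.

### 3.3 Sparse recovery beyond basis pursuit

Fix amplitudes $b\in\mathbb R_+^d$ with $s\ge1$ non-zero entries. Let $s_0$ be the largest number of them lying in an interval $[x,2x)$ with $x>0$. Thus $s_0\le s$ is the sparsity per scale.

**Theorem 2 (Recovery).** *There is a numerical constant $C_0$ such that the following holds for $d\ge3$. Let $\beta^\star_j=b_jg_j$ and $y=X\beta^\star$, where the $g_j$ and the entries of $X$ are independent $\mathcal N(0,1)$ variables. If*
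$$n\ge s+C_0\,s_0\ln^5d,$$
*then with probability at least $1-C_0/d$ the data are generic, the path is regular and $\beta^\infty=\beta^\star$. On this event, $\widehat\beta_\alpha\to\beta^\star$ in probability as $\alpha\to0$.*

With fewer than $s$ samples, no method can recover $\beta^\star$, even given its support. Combining this with Proposition 1 gives our main conclusion.

**Corollary 1.** *Let $d\to\infty$, $s\le\sqrt d$ and $s_0=o(s/\ln^5d)$. GD with long steps recovers $\beta^\star$ from $(1+o(1))s$ samples, which is asymptotically optimal. Every symmetric convex regulariser needs more than $\frac1{20}s\ln d$.*

For example, the amplitudes $b_j=2^{-j}$, $j\le s$, require only $s+O(\ln^5d)$ samples. At the other extreme, the same schedule handles any amplitudes with $O(s\ln^5d)$ samples.

### 3.4 Sketch of proof

For Theorem 1, we show that the iterates spend almost all their time near saddles. A whole cycle contracts the learnt coordinates there, although its long step may be highly unstable. The other coordinates evolve by (1) with a frozen residual, which produces the slopes $-h(z_a)$.

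For Theorem 2, a potential argument shows that the residual passes quickly through each scale of the signal. Residuals at distant scales are almost orthogonal. A column that is not yet needed therefore sees many nearly independent Gaussian correlations $z$. Since $h$ has negative Gaussian mean, this column sinks. The delicate point is that small signal columns influence the path through $y$. We remove this dependence by absorbing it into the larger Gaussian coefficients.

## 4 Analysis of the impact of long steps on the gain

In our notation, the gain of [10] is $\mathrm{Gain}_j=\ln(\alpha^2/|w_jw_{-j}|)$. Theorem 1 gives
$$\frac{\mathrm{Gain}_j}{L}\longrightarrow D_j(T)+D_{-j}(T)-2=-\int_0^T\big(f(z_j)+f(-z_j)\big)\,dt .$$

### 4.1 The scale of the gain

The gain is of the same order as $\ln(1/\alpha)$, so it survives in the limiting penalty. It comes entirely from the long steps. Short steps contribute the linear term of $h$, which acts as a Lagrange multiplier and does not affect (2).

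### 4.2 The shape of the gain

If coordinate $j$ stays in the fit from time $\tau_j$ on, then $z_j=0$ afterwards and its limiting gain is at most $4\tau_j$. Off the support, the proof of Theorem 2 shows that the limiting gain is at least $\kappa(1+T)-2$, for a numerical $\kappa>0$.

**Coordinates learnt early are therefore cheap.** Heuristically, the clock grows geometrically with the number of scales crossed, so only the last few scales are weighted like the off-support coordinates. This reverses the shape observed for constant stepsizes in [10].

Several scales are needed for this mechanism. A single residual always lifts one of the two signed copies of a column, and the negative mean of $h$ acts only on average over many residuals.

## Conclusion

The $\ell_1$-norm is not the limit of implicit regularisation in diagonal linear networks. With a scalar stepsize rule and an asymptotically monotone loss, GD builds its own reweighting and reaches the optimal sample complexity for multiscale signals.

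Our results concern noiseless data and the limit $\alpha\to0$, and we do not quantify how small $\alpha$ must be. Theorem 2 improves on basis pursuit only when $s/s_0\gg\ln^4d$. Whether a constant stepsize can have a similar effect remains open.

---

**Organisation of the Appendix.** Appendix A gives basic properties of $h$ and of the path. Appendices B, C and D prove Theorem 1, Theorem 2 and Proposition 1.

We use two standard Gaussian facts [8]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. An $m\times m'$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt{m'}+x$ and, if $m\ge m'$, least singular value at least $\sqrt m-\sqrt{m'}-x$. Each of these two bounds fails with probability at most $e^{-x^2/2}$.

## A The function $h$ and the path

**Lemma 1.** *The function $f$ is continuous, $f(0)=0$ and $-2\le f(z)\le\ln(1+|z|)$. The number $h(z)$ has the sign of $z$. There exist a Lipschitz function $\bar h\ge h$ and $\kappa\in(0,1]$ such that $\mathbb E\,\bar h(Z)\le-\kappa$ for $Z\sim\mathcal N(0,1)$.*

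*Proof.* For $z\ne0$, we have $f(z)=\frac{1+z}{z}\ln|1+z|-1$, extended by continuity at $-1$. The first term is negative only on $(-2,-1)$, where it is at least $-1/e$. The upper bound on $f$ is immediate. We have $f(z)>0$ for $z>0$, and $f(z)\le|z|/2$ for all $z$, which gives the sign of $h$.

Next, $\mathbb E|1-Z^2|=\sqrt{8/(\pi e)}<1$. By symmetry, Jensen's inequality and convexity, for $\eta\in(0,1]$,
$$\mathbb E\ln|1+\eta Z|=\tfrac12\mathbb E\ln|1-\eta^2Z^2|\le\tfrac12\ln\big(1-\eta^2+\eta^2\,\mathbb E|1-Z^2|\big)<0 .$$
Hence $\mathbb E\,h(Z)<0$. Take $\bar h(z)=z+\int_0^1\max(\ln|1+\eta z|,-c)\,d\eta$. It is Lipschitz, and its mean is negative for large $c$ by monotone convergence. ∎

**The path terminates.** The optimality conditions for $p^i$ say that $z^i_a\le0$ on $I_i$, with equality on the support of $p^i$. Hence $\langle y,r^i\rangle=\|r^i\|^2$. Since $y$ is in the range of $X$, some $z^i_a$ is positive when $r^i\neq0$, so $t_i<t_{i+1}<\infty$.

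The set $I_{i+1}$ contains the support of $p^i$ and an index with $z^i_a>0$. Therefore $\|r^{i+1}\|<\|r^i\|$, and no set $I_i$ can repeat.

For $t\in[t_i,t_{i+1})$, the set $\{a:D_a(t)=0\}$ lies between the support of $p^i$ and $I_i$. So at *every* time $t<T$, the vector $r(t)$ is the non-negative least-squares residual on the current zero set.

## B Proof of Theorem 1

The data are fixed, and constants may depend on them. Extend $D$ as a constant after $T$. By regularity and compactness, there is $\delta>0$ such that $\{X_a:D_a(t)\le3\delta\}$ is linearly independent for every $t$.

For an iterate, let $R=\|r\|$ and $G=\sum_ap_az_a^2$. Since $\|\nabla F\|^2=4GF/n$, a long step requires $G\le n/(4K)$. Before training stops, $R^2>2n/K$.

### B.1 Evolution of the depths

The $z_a$ are bounded. A short step adds $z_a/K+O(K^{-2})$ to $\ln|w_a|$. A long step adds a variable with conditional mean $f(z_a)$ and bounded variance. By Doob's inequality, with probability tending to $1$, the martingale parts stay below $L^{2/3}$ up to time $T+1$. On this event, uniformly in time,
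$$D^\alpha_a(t)=1-\frac1L\Big(\sum_{\text{short steps}}\frac{z_a}K+\sum_{\text{long steps}}f(z_a)\Big)+o(1),\tag{3}$$
where the sums run over the steps taken by time $t$.

The rest of the proof is deterministic. Take any sequence $\alpha\to0$ with outcomes in these events. It suffices to prove the conclusions along a subsequence.

Let $\sigma_\alpha$ be the first time at which training stops, or $t\ge T+1$, or $\|D^\alpha-D\|_\infty>\delta$. By (3), the functions $D^\alpha$ are uniformly Lipschitz up to $o(1)$. We may thus assume that $\sigma_\alpha\to\sigma$ and that $D^\alpha$, stopped at $\sigma_\alpha$, converges uniformly to a continuous function $\widetilde D$.

Up to time $\sigma_\alpha$, the choice of $\delta$ ensures that
$$\{X_a:p_a>\alpha^{2\delta}\}\ \text{is linearly independent.}\tag{4}$$
In particular $\|p\|\le C(1+R)$.

### B.2 The loss is almost monotone

Let $\mathcal P$ be the set of vectors $\bar p\ge0$ whose support columns are linearly independent and orthogonal to the residual of $\bar p$. This set is finite.

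Work for now under the condition $R\le\|y\|+1$, so that $p$ is bounded. A short step has $\|\Delta p\|^2\le CG/K^2$, and so
$$R_{\rm new}\le R-\langle z,\Delta p\rangle+\frac{C\|\Delta p\|^2}{R}\le R-\frac{2G}K+\frac{CG}{K^{3/2}}\le R-\frac GK .\tag{5}$$
A long step has $\|\Delta p\|\le C\sqrt G=o(1)$.

By (4), any limit of iterates along which $G\to0$ belongs to $\mathcal P$. Hence, for every $\varepsilon>0$, there is $c_\varepsilon>0$ such that, for small $\alpha$,
$$\operatorname{dist}(p,\mathcal P)\ge\varepsilon\quad\Longrightarrow\quad G\ge c_\varepsilon.\tag{6}$$

Each long step therefore starts and ends with $R$ within $o(1)$ of one of finitely many values. All other steps decrease $R$. It follows that $R$ never exceeds an earlier value by more than $o(1)$. This also shows that the condition $R\le\|y\|+1$ is never violated. Since $p$ is bounded, $\widetilde D\ge0$.

### B.3 The iterates stay near finitely many saddles

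Fix a small $\varepsilon$, depending only on the data. A *stay* begins when $p$ comes within $\varepsilon$ of a point $\bar p\in\mathcal P$, and ends when it leaves the $2\varepsilon$-ball around $\bar p$.

By (6), only short steps occur between stays, and by (5) each such passage lasts $O(1)$ cycles. Ending a stay requires crossing an annulus with short steps of length $O(1/K)$, which lowers $R$ by a fixed amount. Hence there are $O(1)$ stays. Along a subsequence, their centres are fixed and their endpoints converge.

Consider a stay at $\bar p$, with support $A$ and residual $\bar r$.

**Case $\bar r=0$.** Then $R=\langle z,\bar p-p\rangle$. For small $\varepsilon$, Cauchy–Schwarz gives
$$R^2\le G\sum_a\frac{(\bar p_a-p_a)^2}{p_a}\le G\,\|\bar p-p\|_1\le CG\,(R+\alpha^{2\delta}),$$
where the last inequality uses (4). Thus $G\ge cR\ge c'K^{-1/2}$. No long step is taken, $R$ decays geometrically by (5), and the stay lasts $O(\ln K)$ cycles. Its rescaled duration tends to zero.

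**Case $\bar r\ne0$.** Let $[t',t'']$ be the limiting time interval, with $t'<t''$, and let $\bar z$ be the value of $z$ at $\bar p$. Clearly $\widetilde D_a=0$ on this interval for $a\in A$.

By genericity, $\bar z_a\ne0$ unless $a\in A$ or $-a\in A$. When $\bar z_a\neq0$, both $\bar z_a$ and $h(\bar z_a)$ have the same sign. For small $\varepsilon$, (3) then shows that $\widetilde D_a$ is strictly monotone on $[t',t'']$, whether or not the long steps are taken. Being non-negative, it is positive on $(t',t'')$. If $-a\in A$, then $\widetilde D_a\ge\delta$ by (4).

So on any compact subinterval of $(t',t'')$, we have $p_a\le\alpha^c$ for all $a\notin A$ and some $c>0$. There, by (1), the error $x=p_A-\bar p_A$ satisfies
$$x_{\rm new}=(I-\eta H)x+\eta\,O(\|x\|^2+\alpha^c),\qquad H=\frac2{\|\bar r\|}\operatorname{diag}(\bar p_A)X_A^\top X_A .$$
The matrix $H$ is self-adjoint and positive definite for the inner product with weights $1/\bar p_a$. Over one cycle, an eigenvector with eigenvalue $\lambda$ is multiplied by $(1-\eta\lambda)(1-\lambda/K)^K$ for some $\eta\in[0,1]$. For large $K$, the modulus of this factor is at most
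$$\max(1,\lambda-1)\,e^{-\lambda}<1.$$

The values of $\eta$ in a cycle sum to at most $2$. By Gronwall's inequality, the remainders contribute $O(\varepsilon\|x\|+\alpha^c)$ per cycle. For small $\varepsilon$, each cycle therefore contracts $x$ by a fixed factor, up to $O(\alpha^c)$.

After any positive rescaled time, $x$ and $G$ are exponentially small in $L$. Every cycle then contains a long step, and $z=\bar z+o(1)$. By (3), $\widetilde D$ has slope $-h(\bar z)$ on $(t',t'')$.

### B.4 Identification of the limit

The function $\widetilde D$ is thus piecewise linear on $[0,\sigma]$. Take $t\in[t',t'')$ in one of its pieces, and let $I=\{a:\widetilde D_a(t)=0\}$. Then $A\subset I$ and $\bar z=0$ on $A$. Also $\bar z\le0$ on $I$, because $\widetilde D$ remains non-negative.

These are the optimality conditions of non-negative least squares on $I$, whose residual is therefore $\bar r\neq0$. So $\widetilde D$ follows the rule defining $D$. This gives $\sigma\le T$ and $\widetilde D=D$ on $[0,\sigma]$.

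Consequently, for small $\alpha$, the time $\sigma_\alpha$ is the time at which training stops. Any limit point of the final iterates is a non-negative solution of $\sum_ap_aX_a=y$ supported on $\{a:D_a(\sigma)=0\}$. This forces $\sigma=T$, and regularity gives $\widehat\beta_\alpha\to\beta^\infty$.

Finally, let $\nu=\int_0^Tr(t)/\|r(t)\|\,dt$, so that $D_a(T)=\omega_a-\langle X_a,\nu\rangle$. At any interpolator, the objective in (2) equals
$$\langle y,\nu\rangle+\sum_j\big(D_j(T)\beta_j^++D_{-j}(T)\beta_j^-\big).$$
The sum is non-negative and, by regularity, vanishes only at $\beta^\infty$. ∎

## C Proof of Theorem 2

Relabel the coordinates so that $b_1\ge\dots\ge b_s>0$. Let $e_1,\dots,e_s$ be the Gram–Schmidt orthonormalisation of $X_1,\dots,X_s$. Below, $c$ and $C$ are numerical constants that do not depend on $C_0$. Set
$$N=n-s,\qquad W=s_0\lceil1+7\log_2d\rceil,\qquad\mu=3\sqrt{W/N},\qquad\Delta=C_1\mu\ln d,$$
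with $C_1$ a sufficiently large numerical constant. The assumption on $n$ gives
$$d^{-1/2}\le\mu\le\Delta\le\frac{C}{\sqrt{C_0}\,\ln d}.\tag{7}$$
We take $C_0$ large. As $n\le d$, this also makes $d$ large.

**Genericity.** Fix $J$ and $j\notin J$. If $|J|\ge n$ or $J\supset[s]$, the residual is almost surely zero. Otherwise, given $\beta^\star$ and $X_J$, its inner product with $X_j$ is a non-zero polynomial in the remaining columns. So the data are almost surely generic.

### C.1 Properties of the design

With probability at least $1-C/d$, the following hold.

**(a)** $\|X_j\|\le d$ for all $j$, and $d^{-2}\le|g_j|\le2\sqrt{\ln d}$ for $j\le s$.

**(b)** For every interval $J\subset[s]$ with $|J|\le W$, and every $x$ supported on $[s]$,
$$\|Xx\|\ge\tfrac12\sqrt N\,\|x_J\| .$$

To prove (b), project $X_J$ onto the orthogonal complement of the other $s-|J|$ support columns. This gives an $(N+|J|)\times|J|$ standard Gaussian matrix. Its least singular value is below $\sqrt N/2$ with probability at most $e^{-N/32}$, and there are at most $d^2$ intervals.

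### C.2 Decoupling a column from the path

For $1\le m\le s$, run the procedure of Section 3.2 with the true $y$ but only the first $m$ columns. If no correlation is positive, its last piece lasts forever. Let $v^m(t)$ be the projection of its residual onto $E_m=\operatorname{span}(e_1,\dots,e_m)$, normalised to unit length. When this is undefined, set $v^m(t)=e_1$.

**Lemma 2.** *With probability at least $1-C/d$, (a), (b) and the following hold. For all $1\le m\le s$, $j>m$ and $t\le e^d-1$ such that*
$$\Big\|\int_0^tv^m(v^m)^\top\Big\|_{\rm op}\le3\Delta(1+t),\tag{8}$$
*we have, for both signs,*
$$\int_0^t\bar h\big(\pm\langle X_j,v^m\rangle\big)\le-\kappa t+\frac\kappa4(1+t).$$

*Proof.* Fix $m$ and $j$, and identify $E_m$ with $\mathbb R^m$. Condition on all columns other than $X_j$, on the component of $X_j$ orthogonal to $E_m$, and on $(g_l)_{l>m}$. The component $\xi$ of $X_j$ in $E_m$ and the vector $g=(g_1,\dots,g_m)$ remain independent standard Gaussians.

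Let $Q$ be the $m\times m$ matrix of $X_1,\dots,X_m$ in this basis, and set
$$M=\beta^\star_j\operatorname{diag}(b_1,\dots,b_m)^{-1}Q^{-1}.$$
The vector $y$, and hence $v^m$, depends on $(g,\xi)$ only through $g+M\xi$. Define
$$\xi^\circ=(I+M^\top M)^{-1/2}(\xi-M^\top g).$$
This is a standard Gaussian vector, uncorrelated with $g+M\xi$. It is therefore independent of $v^m$.

The difference $\xi^\circ-\xi$ is a linear function of $(g,\xi)$ with Frobenius norm at most $2\|M\|_F$. So $\|\xi^\circ-\xi\|\le C\|M\|_F\sqrt{\ln d}$, except with probability $d^{-4}$.

If $j>s$, then $M=0$. Otherwise, row $l$ of $Q^{-1}$ has norm equal to the inverse distance from $X_l$ to the span of the other columns among the first $m$. This norm is at most $2/\sqrt N$ by (b). Summing over dyadic scales and using (a),
$$\|M\|_F^2\le\frac{4g_j^2}N\sum_{l\le m}\frac{b_j^2}{b_l^2}\le\frac{Cs_0\ln d}N .$$
Thus $\|\xi^\circ-\xi\|\le C/\sqrt{C_0}$. Replacing $\xi$ by $\xi^\circ$ changes the integral in the lemma by at most $\kappa t/8$.

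Now condition also on $g+M\xi$. Consider the grid $1+t=(1+d^{-2})^l$, with $0\le l\le2d^3$, and keep the points satisfying (8) with $4$ in place of $3$. At such a point, $\int_0^t\bar h(\pm\langle\xi^\circ,v^m\rangle)$ has mean at most $-\kappa t$. By Cauchy–Schwarz, it is $C\sqrt\Delta\,(1+t)$-Lipschitz in $\xi^\circ$. It therefore exceeds its mean by $\kappa(1+t)/16$ with probability at most $e^{-c/\Delta}\le d^{-10}$, by (7).

If $t$ satisfies (8), the preceding grid point is among those kept. Moving to it changes the integral by $O((1+t)/d)$, since $\|\xi^\circ\|\le d+1$. A union bound over the grid, the signs, $m$ and $j$ concludes the proof. ∎

From now on we work on the event of Lemma 2.

### C.3 The residual crosses each scale quickly

Write $R(t)=\|r(t)\|$ and $\rho(t)=r(t)/R(t)$. At time $t<T$, call an index $j$

- *large* if $b_j>d^2R(t)$,
- *small* if $b_j<d^{-5}R(t)$,
- *current* otherwise.

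Since $R$ is non-increasing, an index can only move from small to current to large. Off-support indices are always small. The current indices form an interval of at most $W$ elements. By (a),
$$\|\beta^\star_{\rm small}\|_1\le d^{-2}R,\qquad\|X\beta^\star_{\rm small}\|\le d^{-2}R.\tag{9}$$

We prove the following statement by induction on $i$, for $t_i<T$:

$(\mathrm H_i)$ For every $l\le i$, the set $I_l$ contains no column that is small at time $t_l$.

It holds for $i=0$, since $I_0$ is empty. Assume $(\mathrm H_i)$ and consider times $t<t_{i+1}$. The predictor $\beta(t)$ associated with $p(t)$ is then supported on $[s]$. Let $a(j)=\operatorname{sign}(\beta^\star_j)\,j$.

**Location of the residual.** For a large $j$, (a) and (b) give
$$|\beta_j(t)-\beta^\star_j|\le R(t)<|\beta^\star_j|.$$
Hence $p_{a(j)}>0$, so $D_{a(j)}=0$ and $z_j=0$. The residual is thus orthogonal to all large columns. By $(\mathrm H_i)$ and (9), $\rho(t)$ is within $d^{-2}$ of the span of the columns that are not small. Therefore
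$$\operatorname{dist}\big(\rho(t),V(t)\big)\le d^{-2},\qquad V(t)=\operatorname{span}\{e_j:j\text{ current}\}.\tag{10}$$
In particular, some index is current at every time.

**Halving time.** Let $J(t)=\{j\le s:p_{a(j)}(t)=0\}$. This set contains no large index, and $|\beta^\star_j|\le|\beta^\star_j-\beta_j(t)|$ on it. Applying (b) to the current interval, and then (9),
$$\|\beta^\star_{J(t)}\|_1\le2\sqrt{W/N}\,R+d^{-2}R\le\mu R .$$

Consider the potential
$$B(t)=\sum_{j\le s}|\beta^\star_j|\,D_{a(j)}(t)\ge0.$$
We have $\sum_j|\beta^\star_j|z_{a(j)}=\langle y,\rho\rangle=R$. Moreover $f\ge-2$, and $f(z_{a(j)})=0$ outside $J(t)$. Between breakpoints this gives
$$B'(t)\le-R+2\mu R\le-R/2 .$$

Next, the linear parts of $h$ cancel between opposite signs:
$$D_j(t)+D_{-j}(t)=2-\int_0^t\big(f(z_j)+f(-z_j)\big)\le4(1+t).\tag{11}$$
Since $D_{a(j)}=0$ outside $J(t)$, we get $B(t)\le4\mu(1+t)R(t)$. Combining the two estimates, for $t'\le t''<t_{i+1}$,
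$$R(t'')\ge R(t')/2\quad\Longrightarrow\quad t''-t'\le16\mu(1+t').$$

While an index is current, $R$ varies by a factor of at most $d^7$. Applying the last bound $O(\ln d)$ times and using (7), we obtain:
$$\text{an index that becomes current at time }t'\text{ stays current for at most }\Delta(1+t').\tag{12}$$
The $s$ corresponding intervals cover $[0,t_{i+1})$. Hence $1+t_{i+1}\le(1+\Delta)^s\le e^d$.

### C.4 Small columns sink

Let $m\ge1$ be the number of indices that are not small at time $t_i$. By $(\mathrm H_i)$, the path restricted to the first $m$ columns has the same residual as the full path on $[0,t_{i+1})$. On this interval $V(t)\subset E_m$, so (10) gives
$$\|v^m(t)-\rho(t)\|\le2d^{-2},\qquad\operatorname{dist}(v^m(t),V(t))\le3d^{-2}.$$

For a unit vector $x$ and $t\le t_{i+1}$, (12) and (7) then yield
$$\int_0^t\langle x,v^m\rangle^2\le2\sum_{j\le s}\langle x,e_j\rangle^2\,\big|\{t'<t:j\text{ current at }t'\}\big|+18d^{-4}t\le3\Delta(1+t).$$
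So (8) holds.

Let $j>m$. By (a), $|z_j-\langle X_j,v^m\rangle|\le2/d$. Since $h\le\bar h$ and $\bar h$ is Lipschitz, Lemma 2 gives, for $t\le t_{i+1}$,
$$D_{\pm j}(t)\ge1+\kappa t-\frac\kappa4(1+t)-\frac{Ct}d\ge\frac\kappa2(1+t).\tag{13}$$

No column that is small at time $t_i$ can therefore belong to $I_{i+1}$. This proves $(\mathrm H_{i+1})$ if $t_{i+1}<T$. If $t_{i+1}=T$, it shows that $\beta^\infty$ is supported on $[s]$. By (b), the first $s$ columns are linearly independent, so $\beta^\infty=\beta^\star$.

### C.5 Regularity

All coordinates of zero depth belong to support columns. It remains to check that $D_j+D_{-j}>0$ for $j\le s$.

While $j$ is small, this follows from (13). At the first time $t'$ at which it is not small, the sum is at least $\kappa(1+t')$, including when $t'=0$. While $j$ is current, the sum decreases at rate at most $2\ln(1+d)$, by (11), (a) and Lemma 1. By (12) and (7), it loses at most
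$$2\ln(1+d)\,\Delta\,(1+t')\le\frac\kappa2(1+t').$$
Once $j$ is large, $z_j=0$ and the sum is constant.

The path is therefore regular, and Theorem 1 applies. ∎

## D Proof of Proposition 1

**A property of the design.** We claim that, with probability tending to $1$, every unit vector $\nu\in\mathbb R^n$ satisfies
$$\min_{j\in S}|\langle X_j,\nu\rangle|<\max_{j\notin S}|\langle X_j,\nu\rangle|.\tag{14}$$

With probability tending to $1$, the left side is at most
$$\frac{\|X_S\|_{\rm op}}{\sqrt s}\le\frac{\sqrt n+\sqrt s+\sqrt{(\ln d)/20}}{\sqrt s}\le1+2\sqrt{\frac{\ln d}{20}} .$$

The bound on the right side is a simple form of Gluskin's estimate [11]. For a fixed $\nu$ and large $d$, it is below $\frac12\sqrt{\ln d}$ with probability at most
$$\exp\Big(-(d-s)\,\mathbb P\big(|Z|>\tfrac12\sqrt{\ln d}\big)\Big)\le\exp(-d^{3/4}).$$
The sphere has a $1/d$-net of size at most $(3d)^n=\exp(o(d^{3/4}))$, and all columns have norm at most $d$ with probability tending to $1$. Hence the right side of (14) is at least $\frac12\sqrt{\ln d}-1$ for all $\nu$. Since $2/\sqrt{20}<1/2$, the claim follows.

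**Consequence for symmetric regularisers.** Let $\beta\ne0$ be the unique minimiser of $\Psi$ among the interpolators. Let $\mathcal C$ be the convex hull of its signed permutations. Then $\Psi\le\Psi(\beta)$ on $\mathcal C$, so the affine space of interpolators meets $\mathcal C$ only at $\beta$.

The set $\mathcal C$ has non-empty interior, and $\beta$ lies on its boundary. By separation, some hyperplane containing all interpolators supports $\mathcal C$ at $\beta$. Its normal is $X^\top\nu$ for a unit vector $\nu$, and $\beta$ maximises $\langle X^\top\nu,\cdot\rangle$ over $\mathcal C$.

Exchanging two coordinates of $\beta$, with suitable signs, shows that
$$|\beta_j|>|\beta_l|\quad\Longrightarrow\quad|\langle X_j,\nu\rangle|\ge|\langle X_l,\nu\rangle| .$$
If $\min_{j\in S}|\beta_j|>\max_{j\notin S}|\beta_j|$, this contradicts (14). The bound on $\|\beta-\beta^\star\|_\infty$ follows from the triangle inequality. ∎
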